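# Stochastic Stability without Mutations in Continuous-time Finite-state Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one class of $N$ players who control individual finite-state Markov chains and revise their policies by pairwise comparison. Strict mixed stationary Nash equilibria (MSNE) are known to be locally stable in the mean field limit. We ask how long they last in a finite population and which one prevails. We assume that every policy induces an irreducible chain and that the players' states can reverse any payoff comparison. Let $\epsilon$ be the ratio of the revision rate to the state transition rate. As $N\to\infty$ and $\epsilon\to0$ with $\log(1/\epsilon)=o(N)$, we bound transition probabilities from both sides by mutation counts in the steady-state game. The ratio $\epsilon$ acts as a uniform mutation rate, although no player ever makes a mistake. The two exponents coincide for generic continuous rewards. We deduce tree bounds for the stationary distribution under a finiteness condition. Without that condition or genericity, we find the exact exit-time exponent of every strict MSNE and show that a $p$-dominant MSNE with $p<1/2$ is selected. If $\epsilon$ is exponentially small in $N$, a truncated relative entropy replaces the count, and the selection can reverse.

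## I. Introduction

Pedroso, Agazzi, Heemels and Salazar [1], [2] model a population whose members have a state $s$, follow a policy $u$, and occasionally revise that policy. In the infinite-population limit, the state-policy distribution obeys

$$
\dot\mu[s,u]=\frac1\epsilon\sum_{s'}\mu[s',u]Q^u(s',s)+\sum_v\big(\mu[s,v]\lambda_{vu}(\mu)-\mu[s,u]\lambda_{uv}(\mu)\big), \tag{1}
$$

where $Q^u$ generates the state transitions and $\lambda_{uv}$ is a switching rate. They prove that strict MSNE are locally asymptotically stable [2, Theorem 2]. For small $\epsilon$, they also transfer stability properties from a static *steady-state game* to (1).

Their motivation is the long-term viability of an equilibrium, which (1) cannot fully decide. A game may have several strict MSNE, all of them stable, and the approximation of a finite population by (1) is established on finite horizons [1], [3]. Putting $N$ players in the steady-state game does not help, because under pairwise comparison every strict equilibrium is then absorbing.

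In static games, selection is usually obtained by adding mutations. If each player errs with probability $\epsilon$, the long-run outcome is found by counting the errors needed to pass between equilibria [4]–[6]. Bergin and Lipman [7] showed that state-dependent mutation rates can change this prediction arbitrarily.

> A dynamic game can select an equilibrium with no added noise. Under the assumptions below, fluctuations of the players' own states produce the mutation-counting rule, with the time-scale ratio as the mutation rate. Its exponents depend on the steady-state game alone.

The mechanism is as follows. A fluctuation of the states that reverses a payoff comparison has probability $e^{-O(N)}$ and lasts for a time of order $\epsilon$. The probability that $k$ players switch during it is $e^{-O(N)}\epsilon^k$. Each of these switches is profitable when it is made, yet it looks like a mistake in the steady-state game. For $k$ of order $N$, the factor $\epsilon^k$ dominates. The main work is to exclude cheaper mechanisms over horizons on which such fluctuations recur exponentially often.

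The analysis has four parts. Section II estimates transition probabilities, Section III treats the stationary distribution, and Section IV gives exit times and selection for strict MSNE. Section V treats exponentially small $\epsilon$. An example in Section VI shows that the condition $\log(1/\epsilon)=o(N)$ is sharp.

Earlier work derives mutation rates from control costs [8] or idiosyncratic payoffs [9], identifies noise models that preserve selection [10], or introduces exogenous aggregate shocks [11], [12]. The closest large deviation results are those of Sandholm and Staudigl. They treat the limit in which the noise vanishes first [13], and the large-population limit with switching probabilities bounded away from zero [14]; see also [15]. Here the switching rates vanish on open sets and both parameters vary together. The passage from transition estimates to selection uses the tree method of [5], [16] and Ellison's radius–coradius argument [6]. The transition estimates are the new ingredient.

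### A. Preliminaries

We use the model of [1], [2] with a single class. The state space $\mathcal S$ and the action sets are finite, and $\mathcal U$ is the set of $n\ge2$ deterministic policies. Policy $u$ induces a transition matrix $\phi^u$, with generator $Q^u=\phi^u-\mathrm{Id}$ and stationary distribution $\eta^u$.

Let $X$ and $\Delta$ be the sets of probability distributions on $\mathcal S\times\mathcal U$ and on $\mathcal U$, with the $\ell^1$ norm. The vertices of $\Delta$ are denoted by $e_u$. The *policy distribution* of $\mu\in X$ is $x=\mu[\mathcal S,\cdot]$. Put $(Bx)[s,u]=x_u\eta^u(s)$. The payoffs of the dynamic game and of the steady-state game are

$$
F_u(\mu)=\sum_s\eta^u(s)\,r\big(s,u(s),\mu_{\mathcal S\times\mathcal A}\big),\qquad \mathcal F(x)=F(Bx),
$$

where $r$ is the single-stage reward and $\mu_{\mathcal S\times\mathcal A}$ is the state-action distribution induced by $\mu$. A *strict MSNE* is a point $Be_u$ such that $\mathcal F_u(e_u)>\mathcal F_v(e_u)$ for all $v\ne u$.

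A revision protocol $\rho\ge0$ gives the rates $\lambda_{uv}(\mu)=\rho_{uv}(F(\mu),x)$. We choose the time unit so that $\lambda_{uv}\le1$. A player at $(s,u)$ moves to $(s',u)$ at rate $Q^u(s,s')/\epsilon$ and to $(s,v)$ at rate $\lambda_{uv}(\mu(t))$. From now on, $\mu(t)$ is the empirical distribution of the $N$ players. It is a Markov chain on the set $X_N$ of *configurations*, the points of $X$ with entries in $\frac1N\mathbb Z$.

**Assumption 1.** Every $Q^u$ is irreducible, $r$ and $\rho$ are continuous, and $\rho_{uv}(F,x)>0$ if and only if $F_v>F_u$.

**Assumption 2.** For every $x\in\Delta$ and all $u\ne v$, some $\mu\in X$ with policy distribution $x$ satisfies $F_v(\mu)>F_u(\mu)$.

Irreducibility is stronger than the unique recurrent class assumed in [1], [2], while our regularity requirements are weaker. Under both assumptions, $\mu(t)$ is irreducible for large $N$ (Appendix A). Its stationary distribution is denoted by $\pi$.

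**Remark 1.** Assumption 2 is analogous to the dominance regions of [12]. Some such condition is needed: if $u$ is optimal at every configuration with policy distribution $e_u$, it is never abandoned.

The assumption is open in $r$, and for $|\mathcal S|\ge2$ it places no restriction on $\mathcal F$. Indeed, $\mathcal F$ only involves distributions that charge every state. Choose a constant reward vector $r_0$ that gives the policies distinct payoffs. Without changing $\mathcal F$, we can modify $r$ to equal $r_0$ when everyone is in one state and $-r_0$ when everyone is in another. Assumption 2 then holds.

Write $L=\log(1/\epsilon)$. Unless stated otherwise, limits are taken along an arbitrary sequence of parameters with

$$
N\to\infty,\qquad \epsilon\to0,\qquad L/N\to0, \tag{2}
$$

and we put $\alpha=NL$, so that $e^{-\alpha h}=\epsilon^{Nh}$. Since $|X_N|=e^{o(\alpha)}$, uniform estimates for single configurations extend to sets.

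## II. Transition Probabilities

A *move* of mass $m$ from $u$ to $v$ is a segment $x+t(e_v-e_u)$, $0\le t\le m$, contained in $\Delta$. A *route* is a finite concatenation of moves. Given bounded Borel functions $c_{uv}:\Delta\to[0,\infty)$, the move costs

$$\int_0^m c_{uv}\big(x+t(e_v-e_u)\big)\,dt .$$

Let $V[c](x,y)$ be the infimum of the costs of routes from $x$ to $y$. It satisfies the triangle inequality and $V[c](x,y)\le\frac12\|c\|_\infty\|x-y\|$. It is therefore Lipschitz.

**Definition 1.** For $\theta>0$, let

$$
c_{uv}=\mathbf 1\{\mathcal F_v\le\mathcal F_u\},\qquad c^\theta_{uv}=\mathbf 1\{\mathcal F_v\le\mathcal F_u-\theta\}.
$$

The *upper* and *lower mutation counts* are $\overline V=V[c]$ and $\underline V=\lim_{\theta\downarrow0}V[c^\theta]$.

Both are Lipschitz, and $\underline V\le\overline V$. They measure the least mass that must switch against the steady-state incentives, and they differ only in their treatment of ties and near-ties.

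**Theorem 1.** *Let Assumptions 1 and 2 and (2) hold, and let $T\ge1$ satisfy $\log T=o(\alpha)$. Uniformly over $\mu,\mu'\in X_N$, with policy distributions $x,x'$,*

$$
\mathbb P_\mu\big(\mu(1)=\mu'\big)\ \ge\ e^{-\alpha(\overline V(x,x')+o(1))}, \tag{3}
$$

$$
\mathbb P_\mu\big(x(t)=x'\text{ for some }t\le T\big)\ \le\ e^{-\alpha(\underline V(x,x')-o(1))}. \tag{4}
$$

*Proof.* See Appendices B and C. ∎

The theorem allows $T=e^{CN}$ for any constant $C$. It needs no potential function and no assumption on the limit sets of the mean field dynamics. The next result shows that its exponents differ only when the count is discontinuous under perturbations of the reward.

**Proposition 1.** *Fix irreducible kernels $\phi^u$, and equip the continuous rewards with the uniform norm.*

*(i) If $n=2$ and the set where the two steady-state payoffs tie has length zero, then $\underline V=\overline V$.*

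*(ii) For every $n$, we have $\underline V(x,y)=\overline V(x,y)$ at $r$ if and only if $\overline V(x,y)$, as a function of the reward, is continuous at $r$. Moreover, $\underline V\equiv\overline V$ for a residual set of rewards.*

*Proof.* See Appendix D. ∎

## III. Stationary Distribution

In this section we add a finiteness condition.

**Assumption 3.** There is a finite set $Y\subset\Delta$ such that $\min_{y\in Y}\overline V(x,y)=0$ for every $x\in\Delta$.

This holds if improving moves lead from every point to a strict equilibrium, a condition analogous to weak acyclicity [5]. It also holds if $\mathcal F$ is a potential game with finitely many equilibria. To see this, maximize the potential over the compact set $\{y:\overline V(x,y)=0\}$. A maximizer admits no improving move, so it is an equilibrium.

For $y\in Y$, let $\overline\gamma(y)$ be the least total $\overline V$-cost of a spanning tree on $Y$ directed toward $y$. Define $\underline\gamma$ in the same way from $\underline V$, and put

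$$
\overline W(x)=\min_{y\in Y}\big\{\overline\gamma(y)-\min\underline\gamma+\overline V(y,x)\big\},
$$

$$
\underline W(x)=\min_{y\in Y}\big\{(\underline\gamma(y)-\min\overline\gamma)_++\underline V(y,x)\big\}.
$$

**Theorem 2.** *Let Assumptions 1–3 and (2) hold. Uniformly over $\mu\in X_N$, with policy distribution $x$,*

$$
e^{-\alpha(\overline W(x)+o(1))}\le\pi(\mu)\le e^{-\alpha(\underline W(x)-o(1))}.
$$

*If $\underline V=\overline V$ on $Y\times\Delta$, then $\underline W=\overline W$ and the exponent is exact.*

*Proof.* See Appendix E. ∎

> When the counts agree, the stationary distribution is governed by Young's stochastic potential for better replies with uniform mutations. The choice of pairwise comparison protocol has no effect on the exponent. The kernel and the rewards affect it only through $\mathcal F$.

**Remark 2.** For fixed $\epsilon$ and large $N$, the chain is already irreducible. If exogenous mutations are added and then sent to zero, at any state-dependent rates, the stationary distribution converges to $\pi$. Thus the indeterminacy of [7] does not arise.

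## IV. Strict MSNE

The results of this section need neither Assumption 3 nor equality of the two counts. We use the following version of a notion from [17].

**Definition 2.** Let $0\le p<1$. A policy $u$, and the MSNE $Be_u$, are *$p$-dominant* if $\mathcal F_u(x)>\mathcal F_v(x)$ for all $v\neq u$ whenever $x_u>p$.

By continuity, every strict MSNE is $p$-dominant for some $p<1$. In an affine two-policy coordination game, $p$-dominance for some $p<1/2$ is strict risk dominance. Define the exit time $\tau_p=\inf\{t:x_u(t)\le p\}$.

**Theorem 3.** *Let Assumptions 1 and 2 and (2) hold, and let $u$ be $p$-dominant.*

*(i) Uniformly over configurations $\mu$ with policy distribution $e_u$,*

$$\mathbb E_\mu\tau_p=\epsilon^{-N(1-p+o(1))}.$$

*(ii) If $p<1/2$, then for every $\delta\in(0,1)$,*

$$\pi(x_u\le1-\delta)\le\epsilon^{N(\min\{\delta,\,1-2p\}-o(1))}.$$

*Proof.* See Appendix F. ∎

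Selection also holds at a fixed time-scale separation.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $u$ be $p$-dominant with $p<1/2$. There is $\epsilon^\star>0$ such that, for each fixed $\epsilon<\epsilon^\star$, $\pi$ converges weakly to the point mass at $Be_u$ as $N\to\infty$.*

*Proof.* See Appendix F. ∎

> Making a desired population state a strict MSNE secures its local stability. Under Assumptions 1 and 2, making it $p$-dominant with $p<1/2$ also secures its long-run prevalence, for small $\epsilon$ and large $N$. Every other strict MSNE is then observed for a vanishing fraction of time.

## V. Exponentially Fast State Dynamics

We now replace (2) by

$$
N\to\infty,\qquad L/N\to\kappa\in(0,\infty], \tag{5}
$$

and put $\alpha=N^2$. Waiting for a new fluctuation for each switch may now be cheaper than sharing one fluctuation among many switches. The price of a fluctuation is measured by

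$$
H(\mu)=\sum_{s,u}\mu[s,u]\log\frac{\mu[s,u]}{x_u\eta^u(s)},\qquad
I_{uv}(x)=\inf\big\{H(\mu):\mu[\mathcal S,\cdot]=x,\ F_v(\mu)>F_u(\mu)\big\}.
$$

The function $H$ is continuous on $X$. The function $I_{uv}$ is bounded by Assumption 2. It is upper semicontinuous, as one sees by varying $x$ with the conditional state distributions held fixed. Redefine

$$
c_{uv}=\min\{\kappa,I_{uv}\},\qquad
c^\theta_{uv}(x)=\mathbf 1\{\mathcal F_v(x)\le\mathcal F_u(x)-\theta\}\Big(\inf_{\|y-x\|<\theta}c_{uv}(y)-\theta\Big)_+ . \tag{6}
$$

**Theorem 4.** *Let Assumptions 1 and 2 and (5) hold. Define $\overline V$ and $\underline V$ from (6). Then the conclusions of Theorem 1 hold with $\alpha=N^2$. If Assumption 3 holds for these costs, so do the conclusions of Theorem 2.*

*Proof.* See Appendices B, C and E. ∎

## VI. Network Game: Selection

### A. Model

A terminal is either idle or active. At a ring of its state clock, an active terminal becomes idle. An idle terminal chooses low or high effort, which determines its probability of becoming active. There are thus two policies, $u_1$ and $u_2$. We choose the activation probabilities so that their stationary probabilities of being active are $b^2$ and $b$, where $0<b\le1/2$.

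An idle terminal earns zero. An active one earns $g(w)$, where $w$ is the active fraction of the population. The function $g$ is continuous and strictly increasing, and it vanishes at

$$w^\star=qb+(1-q)b^2,\qquad q=2/5 .$$

Then $F_{u_2}-F_{u_1}=(b-b^2)g(w)$. Assumption 2 holds because $w$ can be $0$ or $1$ at every policy distribution.

Identify $x$ with the share of $u_2$. The steady-state active fraction is $w(x)=xb+(1-x)b^2$. Both policies give strict MSNE, and $u_2$ is $2/5$-dominant.

### B. Selection of MSNE

Under (2), Theorem 3 selects $u_2$ for every such $g$. The potential of the steady-state game is $\int_0^{w(x)}g$, which is maximized at $u_1$ if $g$ is sufficiently negative below $w^\star$. So the selected MSNE need not maximize the potential.

**Proposition 2.** *For every $\kappa\in(0,\infty]$ and all sufficiently small $b$, under (5) the stationary policy distribution of this game concentrates at $e_{u_1}$, for every protocol satisfying Assumption 1.*

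*Proof.* See Appendix G. ∎

Hence Theorem 3(ii) does not extend to any positive limit of $L/N$.

## VII. Conclusion

When the players' states can reverse payoff comparisons, a finite population selects among MSNE without mutations. If $\log(1/\epsilon)=o(N)$, the time-scale ratio acts as a uniform mutation rate. This gives the exit-time exponent of every strict MSNE and selects a $p$-dominant one when $p<1/2$. For exponentially small $\epsilon$, the size of the required state fluctuation also matters and can reverse the selection.

We have treated one class and pairwise comparison protocols only. The genericity in Proposition 1 concerns continuous rewards. We have not proved it within smooth rewards or jointly with Assumption 3, so for a general game Theorem 2 gives bounds rather than an exact exponent.

## Appendix

We write $\kappa=0$ for regime (2) and $\kappa>0$ for regime (5). In each case, $\alpha$, $c$ and $c^\theta$ have the corresponding meaning.

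### A. Construction and a mixing estimate

Each player has a state clock of rate $1/\epsilon$, whose rings carry the randomness for her state transitions. Independently, she receives revision *opportunities* at rate $n$. An opportunity carries a uniform target $v\in\mathcal U$ and a uniform mark in $[0,1]$. A player using $u$ switches to $v$ if the mark is below $\lambda_{uv}(\mu(t-))$.

Every $\mu$ with policy distribution $x$ has the form $\mu[s,u]=x_u\xi^u(s)$, where the $\xi^u$ are distributions on $\mathcal S$. For $u\ne v$, the maximum of $\lambda_{uv}$ over $\xi$ is a positive continuous function of $x$. Hence there is $\beta_0>0$ with the following property.

**(P)** For all $x$ and $u\ne v$, there is $\mu^\circ$ with policy distribution $x$ such that $\lambda_{uv}\ge\beta_0$ on the closed ball of radius $\beta_0$ about $\mu^\circ$.

For large $N$, any switch is therefore possible after a rearrangement of the states. This proves irreducibility.

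A player's *frozen copy* has the same initial condition and state clock but never revises. Given the initial configuration, the copies are independent of each other and of the opportunities. Each copy agrees with its player until she switches. Put

$$
z=\mu-Bx=\frac1N\sum_i(\delta_{s_i}-\eta^{u_i})\otimes\delta_{u_i},
$$

and let $\tilde\mu,\tilde z$ be the corresponding quantities for the copies. If at most $k$ players have switched, then

$$
\|\mu-\tilde\mu\|\le2k/N,\qquad\|z-\tilde z\|\le4k/N. \tag{7}
$$

We also use the Chernoff bound

$$
\mathbb P(\mathrm{Poisson}(\ell)\ge k)\le(e\ell/k)^k\qquad(k\ge\ell). \tag{8}
$$

**Lemma 1.** *For each $\zeta>0$ there are $M,c_0,\epsilon_0,N_0>0$ such that, for $\epsilon\le\epsilon_0$, $N\ge N_0$ and every initial configuration:*

*(i) $\mathbb P(\|z(t)\|\ge\zeta)\le e^{-c_0N}$ for each $t\ge M\epsilon$;*

*(ii) with probability at least $1-e^{-c_0N}$, every opportunity at a time $t\in[M\epsilon,2M\epsilon]$ has $\|z(t-)\|<\zeta$.*

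*Proof.* Choose $M$ so that $\|e^{tQ^u}(s,\cdot)-\eta^u\|\le\zeta/4$ for all $s,u$ and $t\ge M$. For $t\ge M\epsilon$ we have $\|\mathbb E\tilde z(t)\|\le\zeta/4$. By Hoeffding's inequality in each coordinate, $\mathbb P(\|\tilde z(t)\|\ge\zeta/2)$ is exponentially small in $N$, uniformly in $t$ and $\epsilon$.

For small $\epsilon$, (8) shows that $[0,2M\epsilon]$ contains at most $\zeta N/8$ opportunities, except with exponentially small probability. Condition on the opportunities and apply (7) at their times and at time $M\epsilon$. A union bound gives (ii), and gives (i) at time $M\epsilon$. The Markov property extends (i) to later times. ∎

### B. Proof of the lower bounds in Theorems 1 and 4

Let $\Lambda(x,y)$ be the supremum of

$$\limsup\ -\alpha^{-1}\log\mathbb P_{\mu_N}\big(\mu(t)=\mu_N'\big)$$

over $t\in(0,1]$ and over sequences of configurations whose policy distributions tend to $x$ and $y$. The Markov property at time $t/2$ gives the triangle inequality for $\Lambda$. Since $\Delta$ is compact and $\overline V$ is continuous, it suffices to prove $\Lambda\le\overline V$.

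Fix $t\in(0,1]$ and $u\ne v$. Let $G_k$ be the event that exactly $k$ switches occur in $[0,t]$, all from $u$ to $v$. We assume that at least $k$ players initially use $u$, and we designate $k$ of them.

**Step 1: rearranging states.** The entries of $e^{t'Q^w}$ are bounded below by some $p_0>0$, uniformly over $t'\ge1$ and $w\in\mathcal U$. Take an interval of length between $\epsilon$ and $1$. Require that it contain no opportunity and that every player end it in a prescribed state. This shows that any configuration with the current policy distribution is reached with probability at least $e^{-nN}p_0^N$.

**Step 2: a burst of switches.** Let $k\le\beta_0N/4$. By Step 1, we can arrive at time $\epsilon$ within $\beta_0/2$ of the point $\mu^\circ$ in (P). During $[\epsilon,2\epsilon]$, require that no state clock ring and that each designated player receive one opportunity with target $v$ and mark below $\beta_0$. Allow no other opportunities before time $t$.

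During the burst, the configuration stays in the ball of (P), so all $k$ players switch. Thus, uniformly in the initial configuration,

$$
\mathbb P(G_k)\ge e^{-O(N)}\epsilon^k. \tag{9}
$$

**Step 3: separate switches.** Let $\mu^\circ$ have policy distribution $x$, and suppose $\lambda_{uv}\ge\beta>0$ on the closed ball $D$ of radius $\beta$ about $\mu^\circ$. Let the initial policy distribution be within $o(1)$ of $x$, and let $1\le k\le\beta N/4$.

Divide $[t/2,t]$ into $2k$ equal intervals. Require that the designated players receive one opportunity each, in distinct even-numbered intervals, with target $v$ and mark below $\beta$. Allow no other opportunities in $[0,t]$. This event has probability

$$k!\,\big(\beta t/(4k)\big)^ke^{-nNt}=e^{-O(N)}.$$

Condition on such a schedule.

Suppose first that $\kappa=0$ and $\mu^\circ=Bx$. By Hoeffding's inequality, with probability tending to one, $\|\tilde\mu-Bx\|\le\beta/2$ at all $k$ opportunities. By (7), all of them then produce switches. Hence

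$$
\mathbb P(G_k)\ge e^{-O(N)}. \tag{10}
$$

Suppose next that $\kappa>0$. Successive opportunities are at least $t/(4N)$ apart, and $N\epsilon\to0$. Given the history up to one opportunity, the states just before the next are therefore independent, with laws $(1+o(1))\eta^{u_i}$.

For independent states with laws exactly $\eta^{u_i}$, the method of types [18, Lemma 2.1.9] gives each configuration $\mu$ with the current policy distribution a probability between

$$
(N+1)^{-n|\mathcal S|}e^{-NH(\mu)}\quad\text{and}\quad e^{-NH(\mu)}. \tag{11}
$$

Each intermediate policy distribution is within $\beta/2+o(1)$ of $x$, so it belongs to some configuration in $D$. Applying (11) at each of the $k$ opportunities gives

$$
\mathbb P(G_k)\ge\exp\big(-kN\max_DH-o(N^2)\big). \tag{12}
$$

For fixed $\beta$ and $t$, the error is uniform in $\mu^\circ$.

**Step 4: integration along a route.** Use (9) if $\kappa=0$, and (12) with (P) if $\kappa>0$. In both cases there is a constant $C$, independent of $t$, such that

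$$\mathbb P(G_k)\ge e^{-\alpha(Ck/N+o(1))}$$

uniformly for $k\le\beta_0N/4$. An error $o(1)$ in the policy distribution can thus be corrected by at most $n$ such events, with probability $e^{-o(\alpha)}$. Step 1 then sets the states. These corrections can be made in an arbitrarily short fixed time. Consequently,

$$\Lambda\big(x,x+m(e_v-e_u)\big)\le Cm\qquad\text{for }0\le m\le\min\{x_u,\beta_0/4\}.$$

The same corrections give, whenever $x_u>0$,

$$
\limsup_{m\downarrow0}\ m^{-1}\Lambda\big(x,x+m(e_v-e_u)\big)\le c_{uv}(x). \tag{13}
$$

Indeed, for $\kappa=0$ use (10) if $\mathcal F_v(x)>\mathcal F_u(x)$ and (9) otherwise. For $\kappa>0$, (9) gives the bound $\kappa$. The bound $I_{uv}(x)$ follows from (12), with $\mu^\circ$ nearly optimal and $\beta$ small.

By the triangle inequality, $m\mapsto\Lambda(x,x+m(e_v-e_u))$ is Lipschitz and vanishes at zero. By (13), its derivative is at most $c_{uv}(x+m(e_v-e_u))$ almost everywhere. Integrating and summing over the moves of a route gives $\Lambda\le\overline V$. ∎

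### C. Proof of the upper bounds in Theorems 1 and 4

Fix $x^0\in\Delta$ and $\theta>0$, and let $\psi=V[c^\theta](x^0,\cdot)$. Along a move, $\psi$ increases by at most the $c^\theta$-cost of that move. We first bound the probability of a fast increase of $\psi(x(t))$. We then rule out slow increases, except across a null set of levels.

**Lemma 2.** *Let $Z$ be the sum of the positive jumps of $\psi(x(t))$ during $[0,N^3]$. For each $h>0$, uniformly in the initial configuration,*

$$\mathbb P(Z\ge h)\le e^{-\alpha(h-o(1))}.$$

*Proof.* First let $\kappa=0$. A switch from $u$ to $v$ at $x$ raises $\psi$ by at most $1/N$. For large $N$, it raises $\psi$ only if $\mathcal F_v(x)\le\mathcal F_u(x)-\theta/2$. The switch also requires $F_v(\mu)>F_u(\mu)$. By uniform continuity, these two inequalities force $\|z\|\ge\zeta$ for some $\zeta=\zeta(\theta)>0$.

Take $M$ and $c_0$ from Lemma 1, and cover $[0,N^3]$ by $K$ consecutive slots of length $M\epsilon$. By (2), $K=e^{o(N)}$. Call a slot other than the first *bad* if it contains an opportunity with $\|z(t-)\|\ge\zeta$. Given the history up to the start of the preceding slot, a slot is bad with probability at most $e^{-c_0N}$.

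Among any $R$ slots, at least $R/2$ have indices of the same parity. With $R=\lceil4hL/c_0\rceil$, it follows that for large $N$

$$
\mathbb P(\text{at least $R$ bad slots})\le\big(Ke^{-c_0N/2}\big)^R\le e^{-\alpha h}.
$$

Outside this event, $Z\ge h$ requires some $R$ slots to contain at least $hN$ opportunities. For a fixed choice of slots, the number of opportunities is Poisson with mean $nNRM\epsilon$. By (8), the union over all choices has probability at most

$$
K^R\big(enRM\epsilon/h\big)^{hN}=\exp\big(-hNL+O(N\log L)+o(NL)\big).
$$

This proves the first case.

Now let $\kappa>0$. Condition on the history up to an opportunity, or up to time zero, and let $x$ be the resulting policy distribution. The next opportunity comes within time $N\epsilon$ with probability at most $nN^2\epsilon$. If it comes later, the states just before it are independent with laws $(1+o(1))\eta^{u_i}$. By (11), it produces a switch from $u$ to $v$ with probability at most

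$$
nN^2\epsilon+e^{-N(I_{uv}(x)-o(1))}\le e^{-N(c_{uv}(x)-o(1))},
$$

uniformly in $x$.

Once $2/N<\theta$, such a switch raises $\psi$ by at most $(c_{uv}(x)-\theta)_+/N$. The positive part $J$ of the jump therefore has conditional moment

$$\mathbb E\,e^{\alpha J}\le1+n^2e^{-N\theta/2}$$

for large $N$. Over the first $N^5$ opportunities, these factors multiply to at most $2$. By (8), the probability of more than $N^5$ opportunities in $[0,N^3]$ is at most $e^{-N^5}$. Markov's inequality completes the proof. ∎

Consider the reduced model of [2],

$$
\dot x=f(x):=\sum_{u,v}x_u\lambda_{uv}(Bx)(e_v-e_u). \tag{14}
$$

We do not need its solutions to be unique. Let $\mathcal C$ be the set of values $\psi(x(0))$ over all solutions $x:[0,1]\to\Delta$ with $\psi(x(1))=\psi(x(0))$.

**Lemma 3.** *The function $\psi$ is nonincreasing along solutions of (14), and $\mathcal C$ is compact and countable.*

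*Proof.* Compactness follows from the Arzelà–Ascoli theorem. Since $\dot x_u\ge-nx_u$, the support of a solution can only grow. It is therefore locally constant except at finitely many times. Take $t_0\in(0,1)$ near which the support is a fixed set $\Sigma$, and put

$$\mathcal E=\{(u,v)\in\Sigma^2:u\neq v,\ \mathcal F_v(x(t_0))\ge\mathcal F_u(x(t_0))\}.$$

Let $\Gamma$ be the convex cone generated by the vectors $e_v-e_u$ with $(u,v)\in\mathcal E$. Any two policies in $\Sigma$ appear in $\mathcal E$ in at least one order. So $\Gamma$ spans the tangent space of the face of $\Delta$ supported on $\Sigma$.

No mass leaves $\Sigma$ at $t_0$. Hence (14) expresses $\dot x(t_0)$ as a combination of the generators, with positive coefficients except on tied pairs. A tied pair appears in both orders, so adding $1$ to both of its coefficients leaves the sum unchanged. Thus $\dot x(t_0)$ is a strictly positive combination of all generators, and it lies in the relative interior of $\Gamma$.

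It follows that, for small $h>0$, both $y-x(t_0-h)$ and $x(t_0+h)-y$ lie in $\Gamma$ for all $y$ in some neighborhood of $x(t_0)$ within the face.

Every $d\in\Gamma$ is a nonnegative combination of the generators with coefficients $O(\|d\|)$, because the cone is finitely generated. Moreover, $c^\theta_{uv}=0$ near $x(t_0)$ for $(u,v)\in\mathcal E$. Both displacements are therefore realized by routes of zero cost, and

$$\psi(x(t_0-h))\ge\psi(y)\ge\psi(x(t_0+h)).$$

Taking $y=x(t_0)$ and using continuity proves monotonicity. If $\psi$ is constant along the solution, the same inequalities show that it takes that value on a nonempty relatively open subset of a face. There are finitely many faces, each with a countable dense subset, so only countably many values have this property. ∎

**Lemma 4.** *Let $J$ be a compact interval disjoint from $\mathcal C$. There is an integer $k$ such that, for large $N$ and every initial configuration,*

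$$\mathbb P\big(\psi(x(t))\in J\text{ for all }t\le k\big)\le1/2 .$$

*Proof.* Put $\xi(t)=x(t)-x(0)-\int_0^tf(x(s))\,ds$. This is the sum of a martingale, with variance $O(1/N)$ on $[0,1]$, and

$$\int_0^t\sum_{u,v}x_u\big(\lambda_{uv}(\mu)-\lambda_{uv}(Bx)\big)(e_v-e_u)\,ds .$$

Doob's inequality, Lemma 1(i) and uniform continuity give $\sup_{t\le1}\|\xi(t)\|\to0$ in probability, uniformly in the initial configuration.

There is $d>0$ such that every path in $\Delta$ with $\psi(x(0))\in J$ and $\sup_{t\le1}\|\xi(t)\|\le d$ satisfies $\psi(x(1))\le\psi(x(0))-d$. Otherwise, the Arzelà–Ascoli theorem would give a solution of (14) with $\psi(x(1))\ge\psi(x(0))\in J$. By Lemma 3, this contradicts $J\cap\mathcal C=\emptyset$. Take $k>|J|/d$ and use the Markov property. ∎

We now prove (4). By compactness, it suffices to consider initial and target policy distributions that converge to $x^0$ and $y$. We may assume $\psi(y)>0$.

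Fix $\delta>0$. Since $\mathcal C$ is compact and has measure zero, $(0,\psi(y))\setminus\mathcal C$ contains disjoint compact intervals $J_1<\dots<J_m$ of positive lengths adding up to at least $\psi(y)-\delta$.

Let $J$ be one of them. Suppose that $\psi(x(\cdot))$ starts below $J$ and first rises above $J$ at a time $t\le T$. Let $s\le t$ be the last time before or at $t$ at which it jumps from below $\min J$ to at least $\min J$. Put $j=\lceil s\rceil-1$. There are two possibilities.

- If $t\le j+N^3$, the positive jumps in $(j,j+N^3]$ add up to at least $|J|$.
- Otherwise, $\psi(x(\cdot))$ stays in $J$ throughout $[j+1,j+N^3]$.

Take a union bound over the integers $j\le T$, and apply Lemmas 2 and 4 at these deterministic times. The crossing has probability at most

$$
(T+1)\Big(e^{-\alpha(|J|-o(1))}+2^{-\lfloor(N^3-1)/k\rfloor}\Big)=e^{-\alpha(|J|-o(1))},
$$

where we used $\alpha=O(N^2)$ and $\log T=o(\alpha)$.

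To reach the target, the process must cross all the intervals in order. Its jumps are $O(1/N)$, so it is still below $J_{i+1}$ when it first rises above $J_i$. By the strong Markov property, the target is reached by time $T$ with probability at most $e^{-\alpha(\psi(y)-\delta-o(1))}$. Let $\delta\downarrow0$ and then $\theta\downarrow0$. ∎

### D. Proof of Proposition 1

If $n=2$, the straight route is optimal for every cost. Dominated convergence gives (i).

For (ii), fix $x,y$ and indicate the reward by a subscript. The cost of a fixed route is upper semicontinuous in the reward, by the reverse Fatou lemma. So is the infimum $\overline V_r(x,y)$. We show that

$$
\underline V_r(x,y)=\lim_{\delta\downarrow0}\ \inf_{\|r'-r\|_\infty\le\delta}\overline V_{r'}(x,y). \tag{15}
$$

If $\|r'-r\|_\infty\le\theta/2$, every switch charged by $c^\theta$ under $r$ is charged by $c$ under $r'$. This proves "$\le$".

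For the converse, put $\nu^u[s,a]=\eta^u(s)\mathbf 1\{a=u(s)\}$ and $\Pi x=\sum_ux_u\nu^u$. Then $\mathcal F_u(x)=\langle\nu^u,r(\Pi x)\rangle$. Take a route of $c^\theta$-cost at most $\underline V_r(x,y)+\delta$. If $n=2$, take a single move.

If $n\ge3$, no $\nu^u$ lies between two others, as their supports show. Hence $\Pi\Delta$ has dimension at least two. Replace the $j$th move $S_j$ by $(1-h)S_j+hy^j$, choosing the points $y^j\in\Delta$ so that the images under $\Pi$ lie on distinct lines. Reconnect the route by extra moves of total mass $O(h)$. For small $h$, upper semicontinuity of $c^\theta$ shows that this adds at most $\delta$ to the cost, even if the extra moves are charged in full. Distinct lines meet at most once. After charging a further mass $\delta$ in full, the remaining pieces are finitely many closed segments with disjoint images.

Let $\eta_{\min}=\min_{s,u}\eta^u(s)$. On the image of a piece from $u$ to $v$, define $r'-r$ to be $\theta/\eta_{\min}$ on the support of $\nu^v$ and zero in the other coordinates. This raises $\mathcal F_v-\mathcal F_u$ by at least $\theta$. Extend $r'-r$ continuously with the same bound. Then

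$$\|r'-r\|_\infty\le\theta/\eta_{\min},\qquad\overline V_{r'}(x,y)\le\underline V_r(x,y)+3\delta .$$

This proves (15), and with upper semicontinuity it proves the equivalence.

A real semicontinuous function on a Banach space is continuous on a residual set. Intersect these sets over a countable dense set of pairs $(x,y)$, and use the Lipschitz continuity of both counts. ∎

### E. Proof of Theorem 2 and of its counterpart in Theorem 4

Observe the chain at integer times. For a nonempty set $\Omega\subset X_N$, let $\sigma$ be the first positive integer time at which the chain is in $\Omega$. The return-time formula for a finite irreducible chain is

$$
\pi(\mu)=\sum_{\omega\in\Omega}\pi(\omega)\,\mathbb E_\omega\sum_{j=1}^{\sigma}\mathbf 1\{\mu(j)=\mu\}. \tag{16}
$$

Take $\Omega=\{\omega_y:y\in Y\}$, where the policy distribution of $\omega_y$ tends to $y$. By Assumption 3 and (3),

$$\chi:=\min_\mu\mathbb P_\mu(\sigma=1)=e^{-o(\alpha)}.$$

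In particular $\pi(\Omega)\ge\chi$. For $T=\lceil\alpha^2/\chi\rceil$ we have $\log T=o(\alpha)$, and

$$
\mathbb P_\mu(\sigma>T)\le e^{-\alpha^2},\qquad\mathbb E_\mu[\sigma;\sigma>T]\le(T+\chi^{-1})e^{-\alpha^2}. \tag{17}
$$

The chain of successive visits to $\Omega$ has stationary distribution $\pi(\cdot\mid\Omega)$. By (3), (4) and (17), its transition probabilities satisfy

$$e^{-\alpha(\overline V(y,y')+o(1))}\le P(\omega_y,\omega_{y'})\le e^{-\alpha(\underline V(y,y')-o(1))}.$$

By the Markov chain tree theorem [16, Ch. 6, Lemma 3.1], the stationary mass of a point is proportional to the sum, over spanning trees directed toward it, of the products of their transition probabilities. The number of trees is fixed, so

$$
e^{-\alpha(\overline\gamma(y)-\min\underline\gamma+o(1))}\le\pi(\omega_y)\le e^{-\alpha((\underline\gamma(y)-\min\overline\gamma)_+-o(1))}.
$$

For the lower bound on $\pi(\mu)$, keep only the term $j=1$ in (16) and use (3). For the upper bound, the expectation in (16) is at most

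$$T\,\mathbb P_\omega(\mu\text{ is reached by time }T)+\mathbb E_\omega[\sigma;\sigma>T].$$

Now use (4) and (17). ∎

### F. Proofs of Theorem 3 and Corollary 1

Moves into $u$ are free while $x_u>p$. For each $p'\in(p,1)$ and small $\theta$, moves out of $u$ have unit $c^\theta$-cost on $\{x_u\ge p'\}$. Therefore

$$
\overline V(x,e_u)\le(p-x_u)_+,\qquad\underline V(e_u,x)\ge\min\{1-x_u,\,1-p\}. \tag{18}
$$

Let $\Omega$ be the set of configurations with policy distribution $e_u$, and define $\sigma$ as in Appendix E. By (3) and (18), $\max_\mu\mathbb E_\mu\sigma\le e^{\alpha(p+o(1))}$. Moreover, $\mathbb P_\mu(\sigma=1)\ge\chi=e^{-o(\alpha)}$ whenever $x_u>p$.

With $T=\lceil\alpha^2/\chi\rceil$, we get $\mathbb P(\sigma>T,\ \tau_p>T)\le e^{-\alpha^2}$. Combining this with (4) and (18) gives, uniformly over $\omega\in\Omega$,

$$
\max\big\{\mathbb P_\omega(\tau_p\le\sigma),\ \mathbb P_\omega(\sigma>T)\big\}\le\mathbb P_\omega(\tau_p\le T)+e^{-\alpha^2}\le e^{-\alpha(1-p-o(1))}. \tag{19}
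$$

*Part (i).* Each excursion from $\Omega$ lasts at least one unit of time. So (19) and the strong Markov property give $\mathbb E_\omega\tau_p\ge e^{\alpha(1-p-o(1))}-1$.

Conversely, $\{x_u\le p\}$ can be reached from any configuration by moving mass at most $1-p+1/N$. By (3), this happens in each unit of time with conditional probability at least $e^{-\alpha(1-p+o(1))}$. This gives the matching upper bound.

*Part (ii).* By (16),

$$
\pi(x_u\le1-\delta)\le\max_{\omega\in\Omega}\Big\{T\,\mathbb P_\omega(\tau_{1-\delta}\le T)+\mathbb P_\omega(\sigma>T)\big(T+\max_\mu\mathbb E_\mu\sigma\big)\Big\}.
$$

By (4) and (18), the first term is at most $e^{-\alpha(\min\{\delta,1-p\}-o(1))}$. By (19), the second is at most $e^{-\alpha(1-2p-o(1))}$. ∎

*Proof of Corollary 1.* Choose $\delta\in(0,1)$ and $\beta>0$ such that, on

$$G=\{x_u>1-\delta,\ \|z\|<\delta\},$$

policy $u$ is the unique maximizer of $F$ and $\lambda_{vu}\ge\beta$ for all $v\ne u$.

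For every sufficiently small fixed $\epsilon$, we have $\pi(x_u\le1-\delta)\to0$ as $N\to\infty$. Otherwise there would be $\epsilon_j\to0$ and $N_j\ge j\log(1/\epsilon_j)$ for which this probability is at least $1/N_j$, contradicting Theorem 3(ii). Together with Lemma 1(i), this gives $\pi(G)\to1$ for all $\epsilon$ below some $\epsilon^\star$.

In stationarity, the mean flows into and out of $u$ are equal, and no one leaves $u$ on $G$. Hence

$$\beta\,\mathbb E_\pi[(1-x_u)\mathbf 1_G]\le n\,\pi(G^c)\to0 .$$

Thus $\mathbb E_\pi(1-x_u)\to0$. The mean switching rate per player is at most $n\,\mathbb E_\pi(1-x_u)+n\,\pi(G^c)$, which also tends to zero.

Start the process from $\pi$ and apply (7) at time $M\epsilon$. The law of large numbers for the frozen copies gives

$$\limsup_{N\to\infty}\mathbb E_\pi\|z\|\le\max_{s,v}\|e^{MQ^v}(s,\cdot)-\eta^v\|.$$

Letting $M\to\infty$ completes the proof. ∎

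### G. Proof of Proposition 2

Write $I_{12}$ and $I_{21}$ for the two entropy costs. For fixed $x$, the active fraction $w$ is affine in $\mu$ and takes values on both sides of $w^\star$. Hence $I_{12}(x)$ is the minimum of $H$ subject to $w\ge w^\star$, and $I_{21}(x)$ is its minimum subject to $w\le w^\star$.

These minima are lower semicontinuous in $x$, so both functions are continuous. They vanish exactly on $[q,1]$ and $[0,q]$, respectively. Thus $c^\theta\to c$ pointwise. Straight routes are optimal, so $\underline V=\overline V$. Assumption 3 holds with $Y=\{0,1\}$, and the tree costs are

$$
\gamma(1)=\int_0^q\min\{\kappa,I_{12}(x)\}\,dx,\qquad\gamma(0)=\int_q^1\min\{\kappa,I_{21}(x)\}\,dx .
$$

Let $d(s,t)=s\log(s/t)-s+t\ge0$, so that $H(\mu)=\sum_{s,u}d(\mu[s,u],x_u\eta^u(s))$.

For $x\le q$, drop the idle terms and apply the log-sum inequality. This gives $I_{12}(x)\ge d(w^\star,w(x))$.

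For $x\ge q$, multiply both stationary active masses by $w^\star/w(x)$ and adjust the idle masses accordingly. This gives $I_{21}(x)\le d(w^\star,w(x))+O(b^2)$, uniformly in $x$.

As $b\downarrow0$, we have $d(w^\star,w(x))/b\to d(q,x)$ for $x>0$, and $\kappa/b\to\infty$. Fatou's lemma and bounded convergence yield

$$
\liminf_{b\downarrow0}\frac{\gamma(1)}b\ge\int_0^qd(q,x)\,dx=\frac{q^2}2=0.08,
$$

$$
\limsup_{b\downarrow0}\frac{\gamma(0)}b\le\int_q^1d(q,x)\,dx=q\log q+\frac{1-q^2}2<0.054 .
$$

So $\gamma(0)<\gamma(1)$ for small $b$. Since also $\underline V(0,x)>0$ for $x>0$, the continuous function $\underline W$ vanishes only at $x=0$. Theorem 4 gives the result. ∎
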